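# On Learning Rates and Spectral Gaps: Sharp Bounds Beyond the Semiclassical Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Su and Jordan modeled stochastic gradient descent (SGD) with learning rate $s$ by a diffusion. For a fixed nonconvex Morse objective $f$, they showed that its convergence rate $\lambda_s$ is of order $e^{-2H_f/s}$ as $s\to0$, where $H_f$ is a barrier height. We determine how much of this law holds uniformly over $L$-smooth objectives on $\mathbb R^d$, $d\ge2$. The law predicts that halving the learning rate squares the relaxation time $L/\lambda_s$ and that doubling it takes the square root. We construct objectives for which the two exponents are instead $2+d/2$ and $(d+3)/4$, and we prove that these are the worst possible. We find the optimal exponent for every ratio of learning rates. We also show that a barrier always forces $\lambda_s\le CdL\,e^{-4H_f/((d+2)s)}$, where the constant $4/(d+2)$ cannot be increased. Finally, for $L$-smooth objectives, linear convergence holds at all learning rates or at none, according to a simple geometric criterion. Without $L$-smoothness, it can hold exactly when the learning rate is rational.

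## 1 Introduction

Choosing a learning rate requires some idea of what will happen when it is changed. For SGD,
$$x_{k+1}=x_k-s\nabla f(x_k)-s\xi_k,$$
Shi, Su and Jordan [SSJ20] study this question through the *learning-rate-dependent stochastic differential equation* (lr-dependent SDE)
$$\mathrm dX_s=-\nabla f(X_s)\,\mathrm dt+\sqrt s\,\mathrm dW. \tag{1.1}$$
Under a growth condition due to Villani, the law of $X_s(t)$ approaches the Gibbs measure $\mu_s\propto e^{-2f/s}$ like $e^{-\lambda_st}$. Their Theorem 2 states that, for a Morse function with at least two local minima,
$$\lambda_s\asymp e^{-2H_f/s}\qquad\text{for }0<s\le s_0(f). \tag{1.2}$$
This Arrhenius law underlies their explanation of learning rate decay: a large learning rate reaches stationarity quickly, and a small one reaches a better stationary distribution slowly.

The threshold $s_0(f)$ and the implied constants in (1.2) depend on $f$ in an unspecified way. It is therefore natural to seek a version that holds at a given learning rate, with constants depending only on the dimension and the smoothness of $f$. In this paper we find the best possible exponents in such a version.

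### 1.1 Overview of contributions

For an $L$-smooth objective, let $\kappa_s=L/\lambda_s$. This dimensionless relaxation time equals the condition number when $f$ is quadratic and $L$ is its largest curvature.

1. **The cost of changing the learning rate.** The law (1.2) suggests $\kappa_{s/\theta}\approx\kappa_s^\theta$. We prove that $\kappa_{s/\theta}\le C(d,\theta)\,\kappa_s^{\alpha}$, where
$$\alpha=\alpha_d(\theta)=\begin{cases}1+\frac{d+2}{2}(\theta-1),&\theta\ge1,\\[2pt] 1+\frac{d-1}{2}(1-\theta),&0<\theta\le1.\end{cases}\tag{1.3}$$
Explicit examples show that this exponent is optimal for every $d\ge2$ and every $\theta$.

2. **The cost of a barrier.** The slowdown that a barrier forces uniformly over $L$-smooth objectives is exponential in $H_f/s$. Its exponent is smaller than the one in (1.2) by exactly the factor $(d+2)/2$.

3. **The exact scope of linear convergence.** For $L$-smooth objectives, we replace the Villani condition by a necessary and sufficient condition that does not involve $s$. Without $L$-smoothness, the set $\{s:\lambda_s>0\}$ can be any countable union of closed sets.

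### 1.2 Related work

The limit $s\to0$ for a fixed objective is well understood. The exponent in (1.2) goes back to [HKS89], and sharp prefactors were obtained in [HKN04, BGK05, MS14, Mic19]. Nonasymptotic lower bounds on $\lambda_s$ follow from Lyapunov or dissipativity conditions [BBCG08, RRT17]. At a fixed temperature, a spectral gap is equivalent to the existence of a Lyapunov function [CGZ13]. These results do not compare two temperatures. The classical tool that does is the Holley–Stroock perturbation lemma [HS87]. It loses a factor exponential in $\sup f-\inf f$, which is infinite for a confining objective.

The closest work we know is that of Chehab, Korba, Stromme and Vacher [CKSV25]. They ask how functional inequalities evolve along a tempering path $\nu^{1-\theta}\pi^\theta$. They give an example, with Gaussian $\nu$, in which the Poincaré constant deteriorates exponentially. A change of learning rate corresponds to the path $\pi^\theta$. For this path and $L$-smooth potentials, we show that the deterioration is polynomial in fixed dimension, and we find its exact degree. In a different direction, [OHK+26] proves that learning rate decay gives an exponential speedup on high-dimensional separable objectives.

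Our examples use competition between volume and energy. This mechanism is familiar from entropic barriers [Zwa92], Neal's funnel [Nea03] and torpid tempering [WSH09]. The upper bound combines the volume-growth argument of Gromov and Milman [GM83], an adapted metric in the spirit of Agmon [Agm82], and Maz'ya's truncation method [Maz11]. The reduction to a lattice follows an idea of Kanai [Kan86], implemented with the Gaussian decomposition used in proximal sampling [LST21].

### 1.3 Organization

Section 2 fixes notation, Section 3 states the results, and Section 4 interprets them. Section 5 constructs the extremal objectives, and Section 6 proves the matching upper bounds. Section 7 lists open questions. Appendix A proves the characterization of linear convergence.

## 2 Preliminaries

We use the terminology of [SSJ20]. A function $f\in C^\infty(\mathbb R^d)$ is *confining* if $f(x)\to\infty$ as $|x|\to\infty$ and $e^{-2f/s}$ is integrable for all $s>0$. It satisfies the *Villani condition* if $|\nabla f|^2/s-\Delta f\to\infty$ at infinity for all $s>0$. It is *$L$-smooth* if $\|\nabla^2f\|\le L$, and *Morse* if its critical points are nondegenerate.

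For a finite measure $\nu$, let $P(\nu)\in[0,\infty]$ be the least constant such that
$$\inf_{c\in\mathbb R}\int(g-c)^2\,\mathrm d\nu\le P(\nu)\int|\nabla g|^2\,\mathrm d\nu$$
for all locally Lipschitz $g$. By approximation, it suffices to test $g\in C_c^\infty$. We identify measures with their densities, which need not be normalized.

**Definition 2.1.** The *exponential decay constant* of a confining $f$ is $\lambda_s=s/(2P(\mu_s))$.

This is the spectral gap of (1.1). Equivalently, it is the best rate in the $L^2(\mu_s^{-1})$ convergence estimate of [SSJ20].

**Definition 2.2.** The *barrier* $H_f$ is the supremum of $h-\max\{f(x),f(y)\}$ over all levels $h$ and all $x,y$ in different components of $\{f<h\}$. If there are no such points, $H_f=0$.

For generic Morse functions this is the Morse saddle barrier of [SSJ20].

**Scaling.** Suppose that $\|\nabla^2V\|\le\Lambda$, and put $f(x)=\frac s2V\big(\sqrt{2L/(s\Lambda)}\,x\big)$. Then $f$ is $L$-smooth, and a change of variables gives
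$$\kappa_{s/\theta}=\theta\Lambda\,P(e^{-\theta V}),\qquad 2H_f/s=H_V. \tag{2.1}$$
Every $L$-smooth $f$ arises in this way with $\Lambda=1$. We then call $V$ the *normalized objective*.

We always have $\kappa_s\ge1$. Indeed, if $\kappa_s<\infty$, integration by parts under the probability density proportional to $e^{-V}$ gives $\operatorname{Cov}(x_1,\partial_1V)=1$ and $\mathbb E(\partial_1V)^2=\mathbb E\,\partial_1^2V\le1$. Hence $\operatorname{Var}(x_1)\ge1$.

**Standard facts** (see [BGL14]). Multiplying a density by a function with values in $[1/K,K]$ changes $P$ by a factor of at most $K^2$. If $\nabla^2V\ge aI$ with $a>0$, then $P(e^{-V})\le1/a$. If $u$ vanishes outside a set carrying at most half the mass of $\nu$, the Cauchy–Schwarz inequality gives
$$\int u^2\,\mathrm d\nu\le2P(\nu)\int|\nabla u|^2\,\mathrm d\nu. \tag{2.2}$$

**Lemma 2.3** (Hardy inequality [Muc72]). *For a positive weight $m$ on $[a,b)$, where $b\le\infty$,*
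$$\int_a^b(g-g(a))^2m\le4B\int_a^b(g')^2m,\qquad B=\sup_{a<r<b}\int_r^bm\int_a^r\frac1m.$$

Multiplying $m$ by a positive nonincreasing function does not increase $B$. For $m(t)=e^{-t^2/R^2}$ and $a\ge0$, we have $B\le CR^2$.

Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $d$ and $\theta$. We write $\langle x\rangle=(1+|x|^2)^{1/2}$.

## 3 Main Results

### 3.1 Changing the learning rate

**Theorem 1.** *Let $f$ be confining and $L$-smooth on $\mathbb R^d$. For all $s,\theta>0$,*
$$\kappa_{s/\theta}\le C(d,\theta)\,\kappa_s^{\alpha_d(\theta)}.$$

The exponent is optimal, even under the regularity assumptions of [SSJ20].

**Theorem 2.** *Let $d\ge2$ and $s,L>0$. For all sufficiently large $R$, there are confining $L$-smooth Morse functions, satisfying the Villani condition, with the following properties.*

*(a) There is such an $f$ with $cR^2\le\kappa_s\le CR^2\log^2R$, with $2H_f/s\ge(d+2)\log R-1$, and with*
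$$\kappa_{s/\theta}\ge cR^{2\alpha_d(\theta)}\quad\text{for every }\theta>1.$$

*(b) For each fixed $\theta<1$, there is such an $f$ with exactly one critical point, with $\kappa_s\asymp R^2$, and with*
$$\kappa_{s/\theta}\ge cR^{2\alpha_d(\theta)}.$$

Thus Theorem 1 is sharp up to a constant when the learning rate increases, and up to logarithmic factors when it decreases.

### 3.2 The Morse saddle barrier

**Theorem 3.** *There is an absolute constant $C$ such that every confining $L$-smooth $f$ on $\mathbb R^d$ satisfies*
$$\lambda_s\le C\,d\,L\,\exp\Big(-\frac{4H_f}{(d+2)s}\Big)\qquad\text{for all }s>0.$$

By Theorem 2(a), the constant $4/(d+2)$ cannot be increased for any $d\ge2$. This remains so if $Cd$ is replaced by an arbitrary function of $d$.

### 3.3 Linear convergence

**Theorem 4.** *(a) For a confining $L$-smooth $f$, the following are equivalent:*

1. *$\lambda_s>0$ for some $s>0$.*
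2. *$\lambda_s>0$ for all $s>0$.*
3. *There are $r,\delta>0$ such that $\min_{|y-x|\le r}f(y)\le f(x)-\delta$ for all $x$ outside a bounded set.*

*(b) Let $d\ge2$. A subset of $(0,\infty)$ equals $\{s:\lambda_s>0\}$ for some confining $f\in C^\infty(\mathbb R^d)$ if and only if it is a countable union of closed sets.*

For $L$-smooth functions, the Villani condition says that $|\nabla f|\to\infty$. Condition 3 is much weaker and permits infinitely many local minima.

### 3.4 Two landscapes

We describe informally the examples behind Theorem 2, in terms of the density $p=e^{-V}$.

**Interlocking combs.** Split a region of diameter $R$ into two combs whose teeth have width of order one. Give each comb density $R^{-d}$ and one narrow well in which the density rises to $1$. The wall between the combs has area of order $R^d$. If the density on the wall is $R^{-d-2}$, the total flux through it is $R^{-2}$. The relaxation time is then about $R^2$, although the barrier is $(d+2)\log R$. Under $p^\theta$ with $\theta>1$, the wells keep mass of order one, while the flux falls to $R^{d-(d+2)\theta}=R^{-2\alpha}$.

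**A deep corridor.** Join two regions of diameter $R$ by a corridor of length $R$ and width one. Give the corridor density $1$ and the two regions density $R^{1-d}$, so that all cross-sections have comparable mass. Under $p^\theta$ with $\theta<1$, a cross-section of either region is heavier than one of the corridor by the factor $R^{(d-1)(1-\theta)}$. The corridor becomes a bottleneck.

## 4 How Far Does the Arrhenius Law Reach?

Let $\mathcal F(H,L)$ be the class of confining $L$-smooth Morse functions on $\mathbb R^d$ that satisfy the Villani condition and have $H_f\ge H$. For each fixed member, (1.2) gives $\lim_{s\to0}s\log\lambda_s\le-2H$. Over the whole class the answer is different.

**Corollary 4.1.** *For $d\ge2$ and $H,L>0$,*
$$\lim_{s\to0}\ s\log\sup_{f\in\mathcal F(H,L)}\lambda_s(f)=-\frac{4H}{d+2}.$$

*Proof.* Theorem 3 gives the upper bound. For the lower bound, use Theorem 2(a) with $(d+2)\log R=1+2H/s$. ∎

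So no condition of the form $s\le s_0(d,L,H_f)$ guarantees the Arrhenius exponent. The exponent in (1.2) is free of the dimension only because the objective is fixed before the limit is taken.

The same issue arises when one extrapolates from one learning rate to another. The table gives the new relaxation time when the current one is $\kappa$, omitting constants and logarithms.

| Change | Prediction of (1.2) | Worst case |
|---|---|---|
| $s\to s/2$ | $\kappa^2$ | $\kappa^{2+d/2}$ |
| $s\to2s$ | $\kappa^{1/2}$ | $\kappa^{(d+3)/4}$ |

In particular, doubling the learning rate can slow convergence by an arbitrarily large factor, already in the plane and with a single critical point. The same holds for the rate per iteration $s\lambda_s$. Since $s$ and $L$ are arbitrary in Theorem 2, this occurs however small $sL$ is.

## 5 Proof of the Lower Bounds

Fix an even smooth function $\eta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and is nonincreasing on $[0,\infty)$. Both constructions use the following lemma.

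**Lemma 5.1.** *Let $m$ be a positive radial weight on $\mathbb R^n$, or on a centered ball of radius greater than one. Suppose that $m\asymp1$ on the unit ball $B_1$. Let $M_0$ be its total mass, and let $B$ be the constant of Lemma 2.3 for $r^{n-1}m(r)$ on $r\ge1$. If $\bar g$ is the Lebesgue average of $g$ on $B_1$, then*
$$\int(g-\bar g)^2m\le C(1+B+M_0)\int|\nabla g|^2m.$$

*Proof.* Lemma 2.3 on each ray gives
$$\int_{|x|>1}\big(g(x)-g(x/|x|)\big)^2m\le4B\int|\nabla g|^2m.$$
The trace and Poincaré inequalities on $B_1$ give
$$\int_{|x|>1}\big(g(x/|x|)-\bar g\big)^2m\le CM_0\int_{\partial B_1}(g-\bar g)^2\le CM_0\int_{B_1}|\nabla g|^2.$$
The Poincaré inequality on $B_1$ also controls the integral over $B_1$. ∎

### 5.1 Proof of Theorem 2(a)

Put $\sigma(x)=x_2/R-4\sin x_1$ and $a_\pm=\pm7Re_2$. Define
$$q(x)=R^{-d-2\eta(\sigma(x))}e^{-|x|^2/R^2},\qquad p(x)=q(x)+\sum_\pm\frac{\eta(|x-a_\pm|/R)}{\langle x-a_\pm\rangle^{d}},$$
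and let $V=-\log p$. The two combs are $\{\sigma>0\}$ and $\{\sigma<0\}$.

**Regularity.** On the ball $B_\pm$ of radius $R$ about $a_\pm$, we have $\pm\sigma\ge2$. Hence $q\asymp R^{-d}$ and $p\asymp\langle x-a_\pm\rangle^{-d}$ there, and the first two derivatives of $p$ are $O(p)$. Outside these balls,
$$V=|x|^2/R^2+(d+2\eta(\sigma))\log R.$$
Therefore $\|\nabla^2V\|\le C\log R$. Also $\nabla V-2x/R^2$ is bounded for each $R$, and $V$ is confining and satisfies the Villani condition.

**Step 1: $P(q)\le CR^2$.** Let $\mathcal D=\int|\nabla g|^2q$, and let $\hat x$ denote the coordinates other than $x_2$. Fix $\hat x$ and use the variable $t=x_2/R$. On this line $q$ is proportional to
$$m(t)=e^{-t^2}R^{-2\eta(t-t_0)},\qquad t_0=4\sin x_1\in[-4,4].$$
On $[t_0,6]$, this weight is within an absolute constant factor of a nondecreasing function. On $[6,\infty)$ it is Gaussian. Applying Lemma 2.3 in both directions from $t=6$ gives
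$$\int_{t_0}^\infty(g-g|_{t=6})^2m\,\mathrm dt\le CR^2\int(\partial_2g)^2m\,\mathrm dt.$$
We have $m\asymp1$ on $[6,7]$ and $\int m\le C$. We may therefore replace $g|_{t=6}$ by the average $G_+(\hat x)$ of $g$ over $t\in[6,7]$.

Moreover, $|\nabla G_+|^2\le C\int|\nabla g|^2m\,\mathrm dt$. Apply the Gaussian Poincaré inequality in $\hat x$ to $G_+$, and argue symmetrically on the other comb. This gives constants $c_\pm$ such that
$$\int_{\{\pm\sigma>0\}}(g-c_\pm)^2q\le CR^2\mathcal D. \tag{5.1}$$

To compare $c_+$ with $c_-$, let $A=\{x\in[-R,R]^d:\sin x_1\ge\frac12\}$, which has volume $\asymp R^d$. We have $\sigma\le-1$ on $A$ and $\sigma\ge1$ on $A+\pi e_1$, so $q\asymp R^{-d}$ on both sets. On the segments joining them, $q\ge cR^{-d-2}$. Integrating along these segments gives
$$R^{-d}\int_A\big(g(x+\pi e_1)-g(x)\big)^2\,\mathrm dx\le CR^2\mathcal D.$$
Together with (5.1), this yields $(c_+-c_-)^2\le CR^2\mathcal D$. Since $\int q\le C$, the claim follows.

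**Step 2: $P(p)\le CR^2\log R$.** Now let $\mathcal D=\int|\nabla g|^2p$. Step 1 provides $c_*$ with $\int(g-c_*)^2q\le CR^2\mathcal D$.

For the weight $\langle x\rangle^{-d}$ on a ball of radius $R$, we have $M_0\asymp\log R$ and $B\le C\sup_{r\le R}r^2\log(R/r)\le CR^2$. Lemma 5.1 therefore provides $\bar g_\pm$ with
$$\int_{B_\pm}(g-\bar g_\pm)^2p\le CR^2\mathcal D.$$
Since $q\le p$ and $\int_{B_\pm}q\asymp1$, the two estimates imply $(\bar g_\pm-c_*)^2\le CR^2\mathcal D$. Finally, $\int_{B_\pm}p\le C\log R$, and $p=q$ outside the two balls. Hence $\int(g-c_*)^2p\le CR^2(\log R)\mathcal D$.

**Step 3: smaller learning rates.** Let $\theta\ge1$ and $g=\max\{-1,\min\{1,2\sigma\}\}$. Its gradient is bounded and is supported in $\{|\sigma|\le\frac12\}$, where $p=R^{-d-2}e^{-|x|^2/R^2}$. Thus
$$\int|\nabla g|^2p^\theta\le CR^{d-(d+2)\theta}=CR^{-2\alpha}.$$
On the unit balls about $a_\pm$ we have $g=\pm1$ and $p\asymp1$. Hence $P(p^\theta)\ge cR^{2\alpha}$.

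**Step 4: the barrier and the Morse property.** Every path from $a_-$ to $a_+$ meets $\{\sigma=0\}$, where $V\ge(d+2)\log R$. Since $V(a_\pm)\le0$, we have $H_V\ge(d+2)\log R$.

Take $\zeta\in C_c^\infty$ equal to $1$ near the compact set $\{|\nabla V|\le1\}$. By Sard's theorem, $V+\zeta(x)\,v\cdot x$ is Morse for almost every small vector $v$. Choose $v$ so that the perturbation has $C^2$ norm at most $\frac12$. It changes the Poincaré constants by bounded factors and lowers the barrier by at most $1$. Applying (2.1) with $\Lambda=C\log R$ completes the proof. ∎

### 5.2 Proof of Theorem 2(b)

Write $x=(x_1,y)$ with $y\in\mathbb R^n$, where $n=d-1$. Put $M=d/\theta$ and define
$$p(x)=e^{-|x|^2/R^2}\Big(\langle y\rangle^{-M}+\delta(x_1)\langle y\rangle^{1-n}\Big),\qquad\delta(x_1)=R^{-1-M\eta(x_1/R)}.$$

**Regularity.** The logarithm of each summand in parentheses has first and second derivatives bounded uniformly in $R$. The same is then true of the logarithm of their sum. Hence $V=-\log p$ has $\|\nabla^2V\|\le C$, is confining, and satisfies the Villani condition.

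The radial derivative of $V$ in $y$ is positive for $y\ne0$, so all critical points lie on the axis $y=0$. There $V=x_1^2/R^2-\log(1+\delta(x_1))$. The derivative $\delta'$ is $O(R^{-2}\log R)$ and vanishes for $|x_1|\le R/2$. For large $R$, the origin is therefore the only critical point. The Hessian at the origin is positive definite.

**Step 1: $P(p)\asymp R^2$.** For fixed $x_1$, consider the weight $m(y)=e^{x_1^2/R^2}p(x_1,y)$. It satisfies $m\asymp1$ on the unit ball, and
$$r^{n-1}m(r)\asymp e^{-r^2/R^2}\big(r^{n-1-M}+\delta(x_1)\big)\qquad(r\ge1).$$
The right side is a Gaussian times a decreasing function, so $B\le CR^2$. The total mass is $\asymp1$, because $M>n$ and $\delta\le1/R$.

Let $G(x_1)$ be the average of $g(x_1,\cdot)$ on the unit ball. Lemma 5.1 gives $\int(g-G)^2p\le CR^2\int|\nabla g|^2p$. The Gaussian Poincaré inequality in $x_1$ gives
$$\inf_c\int(G-c)^2p\le CR^2\int(G')^2e^{-x_1^2/R^2}\,\mathrm dx_1\le CR^2\int|\nabla g|^2p.$$
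Thus $P(p)\le CR^2$. The test function $x_1$ gives $P(p)\ge cR^2$.

**Step 2: the larger learning rate.** Take $g=\max\{-1,\min\{1,2x_1/R\}\}$. Since $M\theta>n$, for $|x_1|\le R/2$ we have
$$\int p(x_1,y)^\theta\,\mathrm dy\le C+CR^{n-(1+M)\theta}\le C.$$
Hence $\int|\nabla g|^2p^\theta\le C/R$.

On the sets $\{R\le\pm x_1\le2R,\ |y|\le R\}$ we have $g=\pm1$ and $p\ge cR^{-n}$. Each has $p^\theta$-mass at least $cR^{1+n(1-\theta)}$. Therefore
$$P(p^\theta)\ge cR^{2+n(1-\theta)}=cR^{2\alpha}.$$
Apply (2.1) with $\Lambda=C$. ∎

## 6 Proof of the Upper Bounds

### 6.1 Connection with a Metropolis chain

Let $V$ be the normalized objective. For $y\in\mathbb Z^d$, put
$$w_y=\exp\Big(-\min_x\big\{V(x)+|x-y|^2\big\}\Big).$$
For a nearest-neighbor edge $e=\{y,z\}$, write $c_e=\min\{w_y,w_z\}$ and $|\nabla_eG|=|G_y-G_z|$. Let $\tau_\theta$ be the least constant such that, for all bounded $G$,
$$\inf_c\sum_y(G_y-c)^2w_y^\theta\le\tau_\theta\,\mathcal E_\theta(G),\qquad\mathcal E_\theta(G):=\sum_ec_e^\theta|\nabla_eG|^2.$$
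The next lemma shows that the same weights $w$ describe every learning rate.

**Lemma 6.1.** *For every $\theta>0$, the weights $w^\theta$ are summable and $P(e^{-\theta V})\le C(1+\tau_\theta)$. Conversely, $\tau_1\le CP(e^{-V})$.*

*Proof.* Write $e^{-\theta(V(x)+|x-y|^2)}\mathrm dx=a_y\nu_y(\mathrm dx)$, with $\nu_y$ a probability measure. Its potential has Hessian between $\theta I$ and $3\theta I$. Hence $a_y\asymp w_y^\theta$ and $P(\nu_y)\le1/\theta$. The measure $\nu=\sum_ya_y\nu_y$ has density $\asymp e^{-\theta V}$, which proves summability.

*First inequality.* Given $g\in C_c^\infty$, set $G_y=\int g\,\mathrm d\nu_y$. Every linear tilt of $\nu_y$ has coordinate variances at most $1/\theta$. Thus the logarithmic moment generating function of each coordinate has second derivative at most $1/\theta$.

For $z=y\pm e_i$, the density $\mathrm d\nu_z/\mathrm d\nu_y$ is proportional to $e^{\pm2\theta x_i}$, so its second moment is at most $e^{8\theta}$. By the Cauchy–Schwarz inequality,
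$$(G_y-G_z)^2\le e^{8\theta}\operatorname{Var}_{\nu_y}g\le C\int|\nabla g|^2\,\mathrm d\nu_y.$$
Consequently $\mathcal E_\theta(G)\le C\int|\nabla g|^2\,\mathrm d\nu$. The first inequality now follows from
$$\int(g-c)^2\,\mathrm d\nu=\sum_ya_y\big[\operatorname{Var}_{\nu_y}g+(G_y-c)^2\big].$$

*Second inequality.* Take $\theta=1$, and let $\pi_x$ be the probability measure on $\mathbb Z^d$ proportional to $e^{-|x-y|^2}$. We first show that
$$\operatorname{Var}_{\pi_x}G\le C\sum_e\min_{z\in e}\pi_x(z)\,|\nabla_eG|^2. \tag{6.1}$$
Let $y_0$ be a lattice point nearest to $x$. Join each $y$ to $y_0$ by a shortest lattice path, with edges $e^1,e^2,\dots$ counted from $y$. Every vertex $z$ on this path satisfies $(y-z)\cdot(z-y_0)\ge0$, and hence
$$|y-x|^2-|z-x|^2\ge|y-z|^2-\|y-z\|_1.$$
It follows that $\pi_x(y)\le C\exp(-j^2/(2d))\min_{z\in e^j}\pi_x(z)$. Also $(G_y-G_{y_0})^2\le\sum_j2^j|\nabla_{e^j}G|^2$. A given edge is the $j$th edge for at most $Cj^d$ points $y$. Summing over $y$ proves (6.1).

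Given a bounded $G$, set $g(x)=\sum_y\pi_x(y)G_y$. Then $\nabla g=2\operatorname{Cov}_{\pi_x}(G,y)$, so $|\nabla g|^2\le C\operatorname{Var}_{\pi_x}G$. Since $\int\pi_x(y)\,\nu(\mathrm dx)=a_y$,
$$\inf_c\sum_ya_y(G_y-c)^2=\inf_c\int\big[\operatorname{Var}_{\pi_x}G+(g-c)^2\big]\mathrm d\nu\le C(1+P(\nu))\int\operatorname{Var}_{\pi_x}G\,\mathrm d\nu.$$
By (6.1), the last integral is at most $C\sum_e\min_{z\in e}a_z\,|\nabla_eG|^2\le C\mathcal E_1(G)$. Finally, $P(\nu)\asymp P(e^{-V})\ge1$. ∎

### 6.2 A capacity estimate

Assume that $\tau_1<\infty$ and $\theta\ne1$. Write $w(S)=\sum_{y\in S}w_y$, and put
$$\rho=\Big\lceil6\sqrt{d(1+\tau_1)}\Big\rceil,\qquad\gamma=\begin{cases}2+(d+2)(\theta-1),&\theta>1,\\1+\theta,&\theta<1.\end{cases}$$
Fix $\Omega\subset\mathbb Z^d$ with $w(\Omega)\le\frac12w(\mathbb Z^d)$. As in (2.2), every bounded $u$ vanishing outside $\Omega$ satisfies
$$\sum_yu_y^2w_y\le2\tau_1\mathcal E_1(u). \tag{6.2}$$
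Below, lattice balls $B(z,r)$ and the distance $\operatorname{dist}(e,z)$ refer to the sup norm.

**Lemma 6.2.** *There is $c_0=c_0(d,\theta)>0$ with the following property. If $g:\mathbb Z^d\to[0,1]$ vanishes outside $\Omega$ and equals $1$ on $S\subset B(z,\rho)$, then*
$$\sum_e\frac{c_e^\theta|\nabla_eg|^2}{(1+\operatorname{dist}(e,z)/\rho)^{d+1}}\ge c_0\,\rho^{-\gamma}w(S)^\theta. \tag{6.3}$$

*Proof.* We may assume that $S$ is nonempty and, after rescaling $w$, that $w(S)=1$. Suppose that (6.3) fails. Put $m_k=2^{k-1}$ and $\epsilon_k=1/(4k^2)$, so that $2\sum_k\epsilon_k<1$. Starting from $S_1=S$, we construct sets with
$$S_k\subset B(z,k\rho),\qquad g\ge1-2\sum_{j<k}\epsilon_j\ \text{ on }S_k,\qquad w(S_k)\ge m_k. \tag{6.4}$$
This will contradict the summability of $w$.

*Classifying the edges.* Let $E_k$ be the set of edges meeting $B(z,(k+1)\rho)$. Then $N_k:=|E_k|\le C(k\rho)^d$. The failure of (6.3) gives
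$$D_k:=\sum_{e\in E_k}c_e^\theta|\nabla_eg|^2\le c_0(k+2)^{d+1}\rho^{-\gamma}.$$
Define a threshold $t_k$ as follows.

- If $\theta>1$, put $t_k=m_k/(\rho^2N_k)$, and call $e$ *exceptional* if $c_e<t_k$.
- If $\theta<1$, put $t_k=m_k/\rho$, and call $e$ *exceptional* if $c_e>t_k$.

The other edges are *ordinary*. In both cases they satisfy $c_e\le t_k^{1-\theta}c_e^\theta$.

The choice of $\gamma$ makes the powers of $\rho$ cancel in $\rho^2t_k^{1-\theta}D_k/m_k$. This quantity is at most $Cc_0k^{C}2^{-k\theta}$. We can therefore fix $c_0(d,\theta)$ so small that
$$\rho^2t_k^{1-\theta}D_k\le\epsilon_k^2m_k\qquad\text{for all }k\ge1. \tag{6.5}$$

*Enlarging $S_k$.* Give each edge the length
$$\ell_e=\begin{cases}\rho^{-1}+|\nabla_eg|/\epsilon_k,&e\text{ ordinary},\\1,&e\text{ exceptional and }\theta>1,\\\rho^{-1},&e\text{ exceptional and }\theta<1.\end{cases}$$
Let $h$ be the path distance from $S_k$ for these lengths, and set $S_{k+1}=\{h<1\}$.

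Each point of $S_{k+1}$ is joined to $S_k$ by a simple path of length less than $1$. This path has fewer than $\rho$ edges, so it lies in $B(z,(k+1)\rho)$. Its ordinary edges change $g$ by at most $\epsilon_k$ in total. If $\theta>1$, it has no exceptional edges. If $\theta<1$, then by the Cauchy–Schwarz inequality and (6.5), its exceptional edges change $g$ by at most
$$\big(\rho\,t_k^{-\theta}D_k\big)^{1/2}=\big(\rho^2t_k^{1-\theta}D_k/m_k\big)^{1/2}\le\epsilon_k.$$
This proves the first two properties in (6.4) for $k+1$. In particular $g>0$ on $S_{k+1}$, so $S_{k+1}\subset\Omega$.

*Doubling the mass.* Let $u=(1-h)_+$. Then $|\nabla_eu|\le\ell_e$, and $\nabla_eu=0$ unless $e$ meets $S_{k+1}$. The edges meeting $S_{k+1}$ belong to $E_k$, and their weights $c_e$ sum to at most $2d\,w(S_{k+1})$. Hence
$$\mathcal E_1(u)\le\frac{4d\,w(S_{k+1})}{\rho^2}+\frac{2t_k^{1-\theta}D_k}{\epsilon_k^2}+\mathbf 1_{\{\theta>1\}}N_kt_k\le\frac{4d\,w(S_{k+1})+3m_k}{\rho^2}.$$
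We have $m_k\le w(S_k)\le w(S_{k+1})$ and $u=1$ on $S_k$. So (6.2) gives
$$m_k\le\frac{14d\,\tau_1}{\rho^2}\,w(S_{k+1})\le\frac12w(S_{k+1}).$$
This completes the induction. ∎

### 6.3 Proof of Theorem 1

We may assume that $\kappa_s<\infty$ and $\theta\ne1$. By Lemma 6.1, $\tau_1<\infty$.

Let $g:\mathbb Z^d\to[0,1]$ vanish outside $\Omega$. Tile $\mathbb Z^d$ by the cubes $z+\{0,\dots,\rho-1\}^d$, $z\in\rho\mathbb Z^d$. Apply Lemma 6.2 to the intersection $S$ of $\{g=1\}$ with each cube.

If $\theta>1$, then $\sum_Sw_y^\theta\le w(S)^\theta$ and $\gamma=2\alpha$. If $\theta<1$, Hölder's inequality gives $\sum_Sw_y^\theta\le\rho^{d(1-\theta)}w(S)^\theta$, and $\gamma+d(1-\theta)=2\alpha$. For each edge, $\sum_{z\in\rho\mathbb Z^d}(1+\operatorname{dist}(e,z)/\rho)^{-d-1}\le C$. Summing over the cubes therefore gives, in both cases,
$$\sum_{y:\,g_y=1}w_y^\theta\le C\rho^{2\alpha}\mathcal E_\theta(g). \tag{6.6}$$

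Now let $v\ge0$ be bounded and vanish outside $\Omega$. For $j\in\mathbb Z$, set $g_j=\min\{1,(2^{-j}v-1)_+\}$. Then
$$v^2\le16\sum_j4^j\mathbf 1_{\{g_j=1\}},\qquad\sum_j4^j|\nabla_eg_j|^2\le|\nabla_ev|^2.$$
Thus (6.6) implies $\sum_yv_y^2w_y^\theta\le C\rho^{2\alpha}\mathcal E_\theta(v)$.

Given a bounded $G$, let $b$ be a median of $G$ for the weights $w$. Apply the last inequality to $(G-b)_+$ and $(G-b)_-$, with $\Omega=\{G>b\}$ and $\Omega=\{G<b\}$ respectively. Adding the two results gives
$$\tau_\theta\le C\rho^{2\alpha}\le C(1+\tau_1)^\alpha. \tag{6.7}$$
Lemma 6.1, (2.1) and $\kappa_s\ge1$ now yield $\kappa_{s/\theta}\le C\kappa_s^\alpha$. ∎

### 6.4 Proof of Theorem 3

In this proof all constants are absolute. Let $V$ be the normalized objective, and assume that $\kappa=\kappa_s$ is finite. By (2.1), we must show that $e^{H_V}\le(Cd\kappa)^{(d+2)/2}$.

Among any two components of a sublevel set, one has Gibbs probability at most $\frac12$. Call it $U$; it is bounded. After a translation and the addition of a constant, $\min_UV=V(0)=0$ with $0\in U$, and $U$ is a component of $\{V<H\}$. By Definition 2.2, it suffices to bound every such $H$. We may assume that $H\ge(d+2)/2$.

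Since $\nabla V(0)=0$, we have $|\nabla V(x)|\le|x|$ and $V(x)\le|x|^2/2$. Define
$$\chi=(1-e^{V-H})\mathbf 1_U,\qquad\phi=e^{-a|x|},\qquad a=\frac1{4\sqrt\kappa},\qquad u=\chi\phi.$$
The function $\chi$ is Lipschitz with compact support. The cube $[-1,1]^d$ lies in $U$. On this cube, $V\le d/2$, $\chi\ge\frac12$ and $\phi^2\ge e^{-d/2}$. Hence $\int u^2e^{-V}\ge c^d$.

On the other hand, (2.2) gives
$$\int u^2e^{-V}\le\frac14\int u^2e^{-V}+4\kappa\int\phi^2|\nabla\chi|^2e^{-V}.$$
Almost everywhere, $|\nabla\chi|^2e^{-V}=-e^{-H}\nabla\chi\cdot\nabla V$. Integrating by parts,
$$\int\phi^2|\nabla\chi|^2e^{-V}=e^{-H}\int\chi\,\nabla\cdot(\phi^2\nabla V)\le e^{-H}\int(d+2a|x|)\phi^2=2d\,e^{-H}\int\phi^2.$$
Finally, $\int\phi^2=d!\operatorname{vol}(B_1)(2a)^{-d}\le(Cd\kappa)^{d/2}$. Combining these estimates gives $e^H\le(Cd\kappa)^{(d+2)/2}$. ∎

## 7 Discussion

We have determined the optimal exponents that relate the convergence rate of the lr-dependent SDE to the barrier and to the rate at another learning rate, uniformly over $L$-smooth objectives. Both exponents depend on the dimension, which the semiclassical limit hides. The proof of (6.7) uses only the positivity and summability of $w$ and $w^\theta$. It therefore also applies to Metropolis chains on $\mathbb Z^d$ with no regularity assumption on the energy.

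Several questions remain. For $\theta>1$, a logarithmic gap separates Theorems 1 and 2. We have not optimized $C(d,\theta)$, which matters when $d$ grows with $\kappa_s$. Our results concern the SDE (1.1), and an extension to discrete SGD would have to account for the law of the gradient noise. Finally, it would be useful to find conditions on training losses that exclude combs and corridors and so make (1.2) uniform.

## Appendix A. Technical Details for Section 3.3

### A.1 Proof of Theorem 4(a)

Fix $s$, let $V$ be the normalized objective, and let $\mu$ be the probability measure proportional to $e^{-V}$. Condition 3 holds for $f$ if and only if it holds for $V$. It is therefore enough to show that it is equivalent to $P(\mu)<\infty$. We use the fact that $V\le V(y)+\frac12$ on the half-ball
$$D_y=\{z:|z-y|\le1,\ \nabla V(y)\cdot(z-y)\le0\}.$$

**Necessity.** Put $\rho=2\sqrt{P(\mu)}$, and let $B^k$ be the ball of radius $1+k\rho$ about $x$. If $\mu(B^{k+1})\le\frac12$, then (2.2), applied to a radial cutoff with slope $1/\rho$, gives $\mu(B^k)\le\frac12\mu(B^{k+1})$. For fixed $k$ and all sufficiently large $|x|$, it follows that
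$$\int_{B^k}e^{-V}\ge2^k\int_{D_x}e^{-V}\ge c\,2^ke^{-V(x)}.$$
The volume of $B^k$ grows only polynomially in $k$. For a sufficiently large $k$, independent of $x$, we conclude that $\min_{B^k}V\le V(x)-1$.

**Sufficiency.** Fix an integer $k\ge1/\delta$ and put $\rho=kr+1$. Iterating condition 3 gives a ball $K$ such that every $x\notin K$ has a point $y$ within distance $kr$ with $V(y)\le V(x)-k\delta$. For $z\in D_y$, the Hessian bound gives $V\le V(x)+\rho^2/8$ on the segment $[x,z]$.

Average the inequality $u(x)^2\le2u(z)^2+2(u(x)-u(z))^2$ over $z\in D_y$. This gives
$$(u^2e^{-V})(x)\le C\int_{|v|\le\rho}\Big[e^{-k\delta}(u^2e^{-V})(x+v)+\rho^2e^{\rho^2/8}\int_0^1(|\nabla u|^2e^{-V})(x+tv)\,\mathrm dt\Big]\mathrm dv.$$
Integrate over $x\notin K$, and choose $k$ so large that the resulting coefficient $C\rho^de^{-k\delta}$ is at most $\frac12$. For bounded Lipschitz $u$, we obtain
$$\int_{K^c}u^2\,\mathrm d\mu\le\frac12\int u^2\,\mathrm d\mu+C_{k,r}\int|\nabla u|^2\,\mathrm d\mu.$$
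Take $u$ to be $g$ minus its average on $K$, and add the Poincaré inequality on $K$. This proves $P(\mu)<\infty$. ∎

### A.2 Proof of Theorem 4(b)

The number $\lambda_s$ is an infimum of Rayleigh quotients of functions in $C_c^\infty$, and each quotient is continuous in $s$. Each set $\{s:\lambda_s\ge1/k\}$ is therefore closed. This proves necessity.

For sufficiency, we may take $d=2$, since a product with a Gaussian does not affect the finiteness of $P$. Write $\beta=2/s$. The set of $\beta$ at which the gap should vanish has the form $\mathcal G=\bigcap_k\mathcal G_k$, with $\mathcal G_k$ open and decreasing.

**Encoding the set.** Cover each $\mathcal G_k$ by countably many intervals $(\beta_0-r,\beta_0+r)$ whose doubles lie in $\mathcal G_k$. Attach to each interval the function $k(2-|\beta-\beta_0|/r)$. List these functions, padding the list with zeros if necessary, as
$$T_n(\beta)=A_n-N_n|\beta-\beta_n|,\qquad n\ge1.$$
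A function attached at stage $k$ is at least $k$ on its interval, at most $2k$ everywhere, and nonpositive outside $\mathcal G_k$. Hence $\sup_nT_n(\beta)=\infty$ exactly when $\beta\in\mathcal G$.

Let $\phi_0(z)=e^{-z^2}$ and
$$\phi_n(z)=\sum_\pm\exp\big(\pm N_n-e^{2A_n\pm2N_n\beta_n}z^2\big).$$
Gaussian integration gives
$$\int\phi_n^\beta\,\mathrm dz\asymp e^{-T_n(\beta)}, \tag{A.1}$$
with constants depending only on $\beta$. Using a sufficiently wide smooth cutoff, modify $\phi_n$ so that it stays positive and equals $\phi_0$ outside a compact set. By dominated convergence, this can be done so that (A.1) still holds for $\beta\in[1/n,n]$.

**The objective.** Let $t:\mathbb R\to[0,1]$ be smooth. Let it equal $0$ within distance $\frac14$ of the even integers, equal $1$ within distance $\frac14$ of the odd integers, and be monotone in between. For $n\ge1$, put $I_n=[2n,2n+1]$ and $J_n=[2n+1,2n+2]$. Define
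$$U(x,z)=-\log\big[(1-t(x))\phi_0(z)+t(x)\phi_n(z)\big]\qquad(x\in I_n\cup J_n).$$
Set $U=z^2$ for $0\le x\le2$, and extend $U$ evenly in $x$.

Let $\pi_x$ be the probability measure proportional to $e^{-\beta U(x,z)}\mathrm dz$. On $(I_n\cup J_n)\times\mathbb R$, the function $U-z^2$ is smooth with compact support. So there is $K_n\ge1$ that bounds $P(\pi_x)$, $\mathbb E_{\pi_x}z^2$ and $\beta^2(\partial_xU)^2$ for all $x\in I_n\cup J_n$ and $\beta\in[1/n,n]$.

Choose smooth even functions $b$ and $\epsilon$ as follows.

- We require $b'=1$ on each $J_n$, and $b'\ge1+\sup_z|\partial_xU|$ on each $I_n$. This is possible because $\partial_xU=0$ near the integers.
- We require $\epsilon$ to take values in $(0,1]$, to be nonincreasing on $[0,\infty)$, and to be constant on each $J_n$. We also require $\epsilon+|\epsilon'|\le1/K_n$ on $I_n\cup J_n$.

Define
$$f(x,y)=b(x)+U\big(x,y/\epsilon(x)\big).$$
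On $I_n$, the function $b+U$ is increasing in $x$. On $J_n$, the function $e^{-U}$ is a convex combination of its endpoint values. Hence $b(x)+U(x,z)\ge b(2n)+z^2$ on $I_n\cup J_n$. It follows that $f\ge|x|+y^2-\mathrm{const}$, so $f$ is confining.

**Reduction to the marginal.** Fix $\beta$. From now on, constants may depend on $\beta$ and $f$. We use a two-scale argument, as in [Lel09]. For $g\in C_c^\infty$, put $\tilde g(x,z)=g(x,\epsilon(x)z)$ and $G(x)=\mathbb E_{\pi_x}\tilde g$. Then $\partial_z\tilde g=\epsilon\,\partial_yg$, and
$$G'=\mathbb E_{\pi_x}[\partial_xg+\epsilon'z\,\partial_yg]-\beta\operatorname{Cov}_{\pi_x}(\tilde g,\partial_xU).$$
For $x\in I_n\cup J_n$ with $\beta\in[1/n,n]$, we obtain
$$\operatorname{Var}_{\pi_x}\tilde g\le K_n\epsilon^2\,\mathbb E_{\pi_x}|\nabla g|^2,\qquad(G')^2\le3\big(1+K_n(\epsilon')^2+K_n^2\epsilon^2\big)\mathbb E_{\pi_x}|\nabla g|^2.$$
Both coefficients are at most $9$. The same estimates hold for $-x$, and they hold with some finite constant on the remaining bounded range of $x$.

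Decomposing the variance by conditioning on $x$, we see that $P(e^{-\beta f})$ is finite if the marginal
$$m(x)=\epsilon(x)e^{-\beta b(x)}Z(x),\qquad Z(x)=\int e^{-\beta U(x,z)}\,\mathrm dz,$$
has a finite Poincaré constant. The converse follows by testing functions of $x$ alone. By (A.1), for all large $n$,
$$Z(x)\asymp(1-t(x))^\beta+t(x)^\beta e^{-T_n(\beta)}\qquad(x\in J_n). \tag{A.2}$$

**The case $\beta\notin\mathcal G$.** Let $\tilde m(x)=e^{\beta x}m(x)$. It is nonincreasing on each $I_n$, by the choice of $b$. It is also nonincreasing along the positive even integers, where $Z$ always takes the same value.

On $J_n$, the function $\tilde m$ is proportional to $Z$, and $t$ is nonincreasing. If $T_n(\beta)\le0$, then (A.2) is comparable to the nonincreasing function $1+t^\beta e^{-T_n(\beta)}$. Otherwise it is comparable to $1$, because $\sup_nT_n(\beta)<\infty$.

Combining these facts gives $\tilde m(x')\le C\tilde m(x)$ for all $0\le x\le x'$. The constant $B$ of Lemma 2.3 for $m$ on $[0,\infty)$ is therefore finite. By symmetry $P(m)<\infty$, so $\lambda_s>0$.

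**The case $\beta\in\mathcal G$.** By (A.2), the values of $m$ on the last quarter of $J_n$ are at least $ce^{T_n(\beta)}$ times its values on the first quarter. Apply (2.2) to the function that vanishes to the left of $J_n$, rises linearly across its first quarter, and equals $1$ afterwards. This gives $P(m)\ge ce^{T_n(\beta)}$ for all large $n$. Hence $P(m)=\infty$ and $\lambda_s=0$. ∎
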